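# On a short proof of the rate of Wasserstein distributionally robust mode estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the error bound of Fonseca, Avella Medina and Junca for the ∞-Wasserstein robust mode estimator. Exponential moments and union bounds replace Vapnik–Chervonenkis theory, and the proof yields a smaller constant than the original computation. The printed statement of that bound omits an exponent from its constant. We prove it with the exponent restored, and show by an example that it is false as printed.

**Keywords:** Mode estimation, DRO, Wasserstein distance, densest ball

## 1. Introduction

Fonseca, Avella Medina and Junca (2024), henceforth FAJ, estimate the mode of a density on $\mathbb R^d$ by maximizing a Wasserstein robustification of a kernel density estimator. For the uniform kernel, their estimator is the sample point whose ball of radius $h$ contains the most observations. Their main result, Theorem 6, bounds its error by an explicit multiple of $(\log n/n)^{1/(d+4)}$ when the density has a quadratic peak.

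Their proof controls the empirical mass of all balls by a relative Vapnik–Chervonenkis (VC) inequality. It then uses a topological lemma on unimodal densities, solves a quadratic inequality for the error, and optimizes over $h$. We need none of these steps. The estimator inspects only $n$ balls, so a union bound and a comparison with one sample point near the mode give the rate. Repeating the comparison locally gives the constant.

We keep the estimator, bandwidth and confidence level of FAJ, and our assumptions are implied by theirs. One correction is unavoidable. Their constant contains a factor $\Psi/\Phi$, whereas substituting their equation (42) into their (41) gives $(\Psi/\Phi)^{2/(d+4)}$. Theorem 3 proves the bound with the latter factor. Proposition 4 shows that the printed version fails in general, and proves it when $\Psi\ge\Phi$ or the density is twice differentiable at its mode.

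### 1.1. Related literature

MODE ESTIMATION

Kernel mode estimators go back to Parzen (1962) and, for the uniform kernel, Chernoff (1964). Abraham et al. (2003) proposed maximizing over the sample. We take the comparison with a sample point near the mode from Dasgupta and Kpotufe (2014), as do FAJ and Sinha and Tosh (2026). These three papers, like Jiang (2017), first control a density estimator uniformly over the whole space.

The closest elementary argument we know is that of Arias-Castro et al. (2022). For compactly supported densities, they obtain the minimax rate $n^{-1/(d+4)}$ for a histogram estimator by summing Bernstein bounds over shells of bins. Their argument uses a fixed partition and does not cover the present estimator.

CONCENTRATION AT SAMPLE POINTS

Conditioning on a sample point and taking a union bound is the standard way to control degrees in random geometric graphs; see von Luxburg et al. (2010, Propositions 29–30) and Göbel and Blanchard (2019, Theorem 3.7). Lemma 1 is the usual Bernstein–Chernoff calculation in this form. Our local step is a single link of classical chaining, applied after localization as is customary in M-estimation (van der Vaart and Wellner, 1996). Our contribution is to combine these devices into a short proof.

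**Notation:** $B_r(x)$ is the closed Euclidean ball, $v_d$ is the volume of $B_1(0)$, and $a_+=\max\{a,0\}$. The sample $X_{[n]}=\{X_1,\dots,X_n\}$ is i.i.d. with density $f$ and has empirical distribution $\widehat{\mathbb P}_n$. *With high probability* (w.h.p.) means with probability $1-O(n^{-a})$ for some $a>0$, where the constants may depend on all fixed parameters.

## 2. Preliminaries on Wasserstein robustification

A probability measure on $\mathbb R^d$ is within ∞-Wasserstein distance $\varepsilon$ of $\widehat{\mathbb P}_n$ exactly when it arises by redistributing the mass of each $X_i$ inside $B_\varepsilon(X_i)$. Hence, for bounded upper semicontinuous $F$,

$$\sup_{W_\infty(\mathbb Q,\widehat{\mathbb P}_n)\le\varepsilon}\mathbb E_{\mathbb Q}F=\frac1n\sum_{i=1}^n\sup_{y\in B_\varepsilon(X_i)}F(y);\tag{1}$$

see Gao et al. (2022, Lemma EC.2). This identity serves only to put the estimator in explicit form.

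## 3. Robust mode estimation as a densest ball problem

Let $K$ be an upper semicontinuous kernel that vanishes outside $B_1(0)$ and satisfies $0\le K\le K(0)$ and $K(0)>0$. Given a bandwidth $h_0$, the FAJ estimator maximizes (1) over $x\in X_{[n]}$, with $F(y)=K((y-x)/h_0)$. Equivalently,

$$\hat x\in\arg\max_{x\in X_{[n]}}\sum_{j=1}^nk(X_j-x),\qquad k(u):=\sup_{y\in B_\varepsilon(u)}\frac{K(y/h_0)}{K(0)}.\tag{2}$$

Write $h=h_0+\varepsilon$, which is $\bar h$ in FAJ. Then

$$\mathbf 1_{B_\varepsilon(0)}\le k\le\mathbf 1_{B_h(0)},\tag{3}$$

and $k=\mathbf 1_{B_h(0)}$ for the uniform kernel. All our bounds hold simultaneously for every maximizer in (2).

## 4. Rates for mode estimation

**Assumption 4.1** *There are a point $x^*$ and constants $c,C,r>0$ such that, with $M=f(x^*)$,*

$$M-f(x)\ge c\min\{\|x-x^*\|,r\}^2\ \text{ on }\mathbb R^d,\qquad M-f(x)\le C\|x-x^*\|^2\ \text{ on }B_r(x^*).$$

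FAJ's Assumption 4.1 implies this one, with $c=\check C_{x^*}$ and $C=\hat C_{x^*}$. They require $c\|x-x^*\|^2\le M-f(x)\le C\|x-x^*\|^2$ on a level set $\{f\ge\lambda\}$ that contains some ball $B_r(x^*)$. A boundary point of this ball gives $M-\lambda\ge cr^2$, which covers the points where $f<\lambda$.

By translation, we take $x^*=0$. We assume throughout that, for some $b>0$, however small,

$$h\to0\qquad\text{and}\qquad nh^{d+4}\ge b\log n.\tag{4}$$

Set $\beta=bv_d/(4M)$ and $T=\sqrt{2/\beta}$. All proofs are in Appendix A.

### 4.1. Analysis of the densest ball estimator

Take the uniform kernel and let $V=v_dh^d$. Define the bias $\Delta$ and the centered noise $Z$ by

$$\Delta(x)=\frac1V\int_{B_h(x)}(M-f),\qquad\frac1{nV}\sum_{j=1}^n\mathbf 1_{B_h(x)}(X_j)=M-\Delta(x)+Z(x).$$

Since $\hat x$ maximizes the count,

$$\Delta(\hat x)\le\Delta(X_j)+Z(\hat x)-Z(X_j)\qquad\text{for every }j.\tag{5}$$

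Assumption 4.1 and the triangle inequality give

$$\Delta(x)\ge c\min\{(\|x\|-h)_+,r\}^2\ \text{ for all }x,\qquad\Delta(x)\le C(\|x\|+h)^2\ \text{ if }\|x\|+h\le r.\tag{6}$$

One tail bound handles the noise.

**Lemma 1** *Fix $\theta,t>0$, and let $n$ be large enough that $th^2\le2M\theta$. Let $g:\mathbb R^d\times\mathbb R^d\to[-1,1]$ be measurable, with $\int g(x,y)^2dy\le\theta V$ for all $x$. Put*

$$m(x)=\int g(x,y)f(y)\,dy,\qquad Z_g(x)=\frac1{nV}\sum_{j=1}^n\big(g(x,X_j)-m(x)\big).$$

*If $\xi$ is a deterministic point, or $\xi=X_i$ for a fixed $i$, then*

$$\mathbb P\big(|Z_g(\xi)|>th^2\big)\le15\,n^{-\beta t^2/\theta}.$$

The next lemma collects all that we need to know about the sample.

**Lemma 2** *Fix $L,t>0$ and $u\in\mathbb R^d$. With high probability:*

*(a) $|Z(X_i)|\le Th^2$ for all $i$;*

*(b) $|Z(X_i)|\le2th^2$ for all $i$ with $\|X_i\|\le Lh$;*

*(c) $B_{th}(uh)$ contains a sample point.*

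Parts (a) and (c) suffice for the rate. Part (b) is used only for the constant.

To state the result, let $0<\delta<1/2$, since larger $\delta$ makes the bound vacuous, and let $0<\alpha<\sqrt{c/C}$. The constants of FAJ are

$$A=c-\alpha^2C,\qquad B=c+\alpha C,\qquad D=(1+\alpha^2)^2cC,$$

$$\Psi=\frac{(4+8\sqrt M)d^2}{\sqrt{v_d}},\qquad\Phi=4\Big(dD+2B^2+B\sqrt{4B^2+dD(4+d)}\Big).$$

We abbreviate

$$\kappa=\frac\Psi\Phi,\qquad\Gamma_0=\frac{B+\sqrt{D+\Phi/d^2}}{A},\qquad\rho_n=\Big(\frac{d\log(n)\log(2/\delta)}n\Big)^{\frac1{d+4}}.$$

**Theorem 3** *Under Assumption 4.1 and (4), for every $\Gamma>1+\sqrt{C/c}$,*

$$\|\hat x-x^*\|\le\Gamma h\qquad\text{with high probability.}\tag{7}$$

*In particular, for the FAJ bandwidth $h=\kappa^{2/(d+4)}\rho_n$, there is $n_\delta$ such that for all $n\ge n_\delta$,*

$$\mathbb P\big(\|\hat x-x^*\|\le\Lambda\rho_n\big)\ge1-2\delta,\qquad\Lambda=\kappa^{2/(d+4)}\Gamma_0.\tag{8}$$

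The radius $\Lambda\rho_n$ is exactly the right side of FAJ's (41) at their bandwidth (42). The constant printed in their Theorem 6 is instead $\kappa\Gamma_0$.

**Proposition 4** *Bound (8) remains true with $\kappa\Gamma_0$ in place of $\Lambda$ if $\kappa\ge1$ or if $f$ is twice differentiable at $x^*$. However, there is a density on $\mathbb R$ satisfying all the hypotheses of FAJ for which, at their bandwidth,*

$$\mathbb P\big(\|\hat x-x^*\|\le\kappa\Gamma_0\rho_n\big)\to0.$$

### 4.2. Other kernels with bounded support

The same argument gives the extension of the rate in FAJ's Section 4.2.

**Corollary 5** *Let $K$ be any kernel as in Section 3, and let $h_0\le\varepsilon$. Under Assumption 4.1 and (4), with high probability the estimator (2) satisfies*

$$\|\hat x-x^*\|\le\Big(1+\sqrt{(4C+2^{1+d/2}T)/c}\Big)h.$$

## Appendix A. Proofs

The first three proofs make up the proof of the main theorem.

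**Proof of Lemma 1** Put $s=th^2/(2M\theta)\le1$. Since $e^z\le1+z+z^2$ on $[-1,1]$ and $f\le M$, every fixed $x$ satisfies

$$\mathbb Ee^{sg(x,X_j)}\le1+sm(x)+s^2M\theta V\le e^{sm(x)+s^2M\theta V}.$$

Condition on $\xi$. The summands of $nVZ_g(\xi)$ are then independent, and this bound applies to each of them except the term $j=i$ when $\xi=X_i$. That term is at most $2$. By Markov's inequality and (4),

$$\mathbb P\big(Z_g(\xi)>th^2\big)\le e^{2+nV(s^2M\theta-sth^2)}=e^{2-nVt^2h^4/(4M\theta)}\le e^2n^{-\beta t^2/\theta}.$$

The same holds for $-g$, and $2e^2<15$. ■

**Proof of Lemma 2** (a) Apply Lemma 1 to $g(x,\cdot)=\mathbf 1_{B_h(x)}$, for which $Z_g=Z$ and $\theta=1$. As $\beta T^2=2$, each of the $n$ bounds fails with probability at most $15n^{-2}$.

(b) Let $\eta=\min\{1,\beta t^2/(4d)\}$, and fix a finite $\eta$-net $G$ of $B_L(0)$, independent of $n$. For $x\in B_{Lh}(0)$, let $x'$ be the nearest point of $hG$, breaking ties in a fixed order, and put

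$$g(x,\cdot)=\mathbf 1_{B_h(x)}-\mathbf 1_{B_h(x')}.$$

Put $g(x,\cdot)=0$ for other $x$. Both balls contain $B_{(1-\eta)h}(x)$, so

$$\int g(x,y)^2dy\le2\big(1-(1-\eta)^d\big)V\le2d\eta V.$$

Apply Lemma 1 with $\theta=2d\eta\le\beta t^2/2$. Except with probability $15/n$, it gives $|Z(X_i)-Z(X_i')|\le th^2$ for all $X_i\in B_{Lh}(0)$. Lemma 1 with $\theta=1$ also gives $|Z|\le th^2$ on $hG$, except with probability $15|G|n^{-\beta t^2}$. Add the two bounds.

(c) For large $n$ we have $f\ge M/2$ on this ball. It is therefore empty with probability at most $e^{-nMt^dV/2}$, and $nV/\log n\to\infty$ by (4). ■

**Proof of Theorem 3** Choose $t\in(0,1)$ and then $L>1$ such that

$$C(1+t)^2+4t\le c(\Gamma-1)^2,\qquad C(1+t)^2+2T=c(L-1)^2.$$

Work on the event of Lemma 2 with $u=0$, for large $n$. By (c), some $X_j$ lies in $B_{th}(0)$. Then (5) and (6) give

$$c\min\{(\|\hat x\|-h)_+,r\}^2\le C(1+t)^2h^2+|Z(\hat x)|+|Z(X_j)|.\tag{9}$$

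By (a), the right side is at most $c(L-1)^2h^2<cr^2$. Hence $\|\hat x\|\le Lh$, which already proves the rate.

Now (b) applies to both $\hat x$ and $X_j$. So the right side of (9) is at most $c(\Gamma-1)^2h^2$, and (7) follows.

The FAJ bandwidth satisfies (4) with $b=\kappa^2d\log(2/\delta)$. Since $0<A<c<B$ and $D>cC$, we have $\Gamma_0>1+\sqrt{C/c}$. Taking $\Gamma=\Gamma_0$ gives (8). ■

**Proof of Proposition 4** If $\kappa\ge1$, then $\kappa\Gamma_0\ge\Lambda$ and (8) applies. For the other claims, fix $\|u\|\le1/2$ and $0<t<1/2$. Theorem 3, inequality (5) and Lemma 2 with $L=\Gamma_0$ show that w.h.p.

$$\|\hat x\|\le\Gamma_0h,\qquad\Delta(\hat x)\le\sup_{B_{th}(uh)}\Delta+4th^2.\tag{10}$$

Suppose $f$ is twice differentiable at $0$. Then $M-f(x)=Q(x)+o(\|x\|^2)$ for a quadratic form with $c\|x\|^2\le Q(x)\le C\|x\|^2$. Averaging over a ball cancels the cross term, so

$$\Delta(x)=\Delta(0)+Q(x)+o(h^2)\qquad\text{uniformly on }B_{\Gamma_0h}(0).$$

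With $u=0$, (10) gives $c\|\hat x\|^2\le(Ct^2+4t+o(1))h^2$. Since $t$ is arbitrary, every fixed positive multiple of $h$ bounds $\|\hat x\|$ w.h.p. This includes $\kappa\Gamma_0\rho_n$.

For the counterexample, take $d=1$, $\alpha=1/4$ and

$$f(x)=\begin{cases}M(1-M^2x^2)_+,&x\ge0,\\ M(1-4M^2x^2)_+,&x<0.\end{cases}$$

The two pieces have masses $2/3$ and $1/3$. This continuous unimodal density satisfies FAJ's assumptions with $\lambda=M/2$, $c=M^3$ and $C=4M^3$.

For $x\le h/3$ we have $f(x-h)\le f(x+h)$, so $\Delta$ is nonincreasing on $(-\infty,h/3]$. For small $h$ and $|w|\le1$, integration gives

$$\Delta(wh)=h^2\varphi(w),\qquad\varphi(w)=\frac c6\big((1+w)^3+4(1-w)^3\big).$$

Here $\varphi(1/3)<\varphi(1/6)$. With $u=1/3$ and $t$ small, (10) therefore gives $\Delta(\hat x)<\Delta(h/6)$. Thus $\hat x>h/6$ w.h.p.

The printed radius is $\kappa\Gamma_0\rho_n=\kappa^{3/5}\Gamma_0h$. The constants $A,B$ are proportional to $M^3$, the constants $D,\Phi$ are proportional to $M^6$, and $\Psi=O(\sqrt M)$ as $M\to\infty$. So $\Gamma_0$ does not depend on $M$, while $\kappa\to0$. For a sufficiently large fixed $M$, the printed radius is less than $h/6$, and the probability in question tends to zero. ■

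**Proof of Corollary 5** In the definitions of $\Delta$ and $Z$, replace $\mathbf 1_{B_h(x)}(y)$ by $k(y-x)$ and take $V=\int k$. Then (5) still holds. By (3), $\Delta(x)$ is a weighted average of $M-f$ over $B_h(x)$, so (6) holds too.

Also by (3), $V\ge2^{-d}v_dh^d$ and $\int k^2\le V$. The proofs of Lemma 1 and Lemma 2(a) therefore apply with $2^{-d}\beta$ and $2^{d/2}T$ in place of $\beta$ and $T$. Lemma 2(c) does not involve the kernel. Inequality (9) with $t=1$ now gives the claim. ■
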